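\documentclass{svproc}
\usepackage{url}
\usepackage{bm}
\usepackage{amsmath,amssymb}

\newcommand{\half}{\frac{1}{2}}
\newcommand{\Div}{\operatorname{div}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eps}{\bm\varepsilon}

\begin{document}
\mainmatter
\title{Overshoots of Anisotropic Diffusion Stencils:\\
From Euclidean Stability to Unbounded Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Overshoots of Anisotropic Diffusion Stencils}
\institute{}
\maketitle

\begin{abstract}
Explicit schemes with the $\delta$-stencil of Schrader, Weickert, and Krause
are stable in the Euclidean norm for all anisotropies, but they create over-
and undershoots. We ask how far these can accumulate. For the stencil
parameter $\alpha=\half$, which gives the widely used symmetric scheme, we
show that there is no bound, even for uniformly positive definite diffusion
tensors and arbitrarily small time steps. Let the tensor eigenvalues lie in
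$[1/K,1]$. The worst amplification of the maximum norm in $n$ steps stays
bounded if $K$ is close to $1$, but it grows at least like a power of $n$ as
soon as $K\ge12$. For large $K$, the exponent is $\half-\Theta(K^{-1/2})$.
Among all $\ell^p$ norms, only the Euclidean one offers stability for all
anisotropies. Our examples are explicit and use just two diagonal tensors.
They turn the scalar scheme into a discretisation of a parabolic system that
blows up in finite time.
\end{abstract}

%=====================================================================
\section{Introduction}

The anisotropic diffusion equation $\partial_t u=\Div(\bm D\,\nabla u)$ keeps
its solution within the range of the initial data, however roughly the
diffusion tensor $\bm D$ varies in space and time. Standard discretisations on
a $3\times3$ stencil lose this property for strong anisotropies. One therefore
works with stability in the Euclidean norm. Schrader et al.~\cite{SWK23} give
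time step size limits of this kind for their $\delta$-stencil family, and they
interpret the explicit scheme as a residual network (ResNet). However, a
Euclidean estimate says little about individual pixels: It would allow the
energy of a large region to gather in a few of them. It is natural to ask
whether a diffusion stencil can really do this, or whether its overshoots
remain bounded for any number of steps.

\medskip
\noindent
\textbf{Our Contributions.}
We answer this question for the parameter $\alpha=\half$. This is the end of
the parameter range near which one finds good rotation invariance and low
dissipativity \cite{SWK23,WWW13}. Let $S_n(K)$ denote the worst amplification
of the maximum norm by $n$ explicit steps of size $\tau<\half$ on the unit
grid, when all tensor eigenvalues lie in $[1/K,1]$.

First, we prove that $S_n(K)$ grows at least like a power of $n$ for every
$K\ge12$. The tensors that achieve this prefer the horizontal and the vertical
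direction in a checkerboard pattern, and the pattern is reversed inside a
shrinking disc.

Secondly, we establish upper bounds. For $K$ close to $1$, the sequence
$S_n(K)$ is bounded. For $K\ge204$, our two estimates read
\begin{equation}
 C^{-1}\,n^{\half-\frac{8}{\sqrt{5(K+1)}}}
 \;\le\; S_n(K)\;\le\;
 C\,n^{\half-\frac{1-2\tau}{10\sqrt K}}
 \label{eq:main}
\end{equation}
with $C$ independent of $n$. Thus, the distance of the exponent from $\half$
has the exact order $K^{-1/2}$. The factor $n^{1/2}$ corresponds to moving all
energy within one diffusion length into a single pixel.

Finally, we draw three consequences. The scheme is unstable in each $\ell^p$
norm with $p\neq2$ if $K$ is large enough. For $\alpha<\half$, overshoots can
be as large as a negative power of $1-2\alpha$. Moreover, the growth also
occurs for a fixed nonlinear model in which $\bm D$ is a function of the
smoothed image gradient.

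\medskip
\noindent
\textbf{Related Work.}
The stencil with $\alpha=\half$ is known in plasma physics as the symmetric
scheme of G\"unter et al.~\cite{GYKL05}. In image analysis, it underlies the
four-pixel scheme of Welk et al.~\cite{WWS06}. Sharma and Hammett~\cite{SH07}
show that it violates the maximum principle, and they note that it does not
damp the checkerboard image. We find that these two defects together cause
unbounded growth. We are not aware of an earlier result of this type.

Much is known about excluding overshoots altogether. Nonnegative $3\times3$
stencils exist for condition numbers up to $3+2\sqrt2$ \cite{We98}, and wider
stencils handle stronger anisotropies \cite{FM14}. Maros~\cite{Ma26} gives
sharp contrast thresholds for the maximum principle of finite elements. Alt et
al.~\cite{AWP20} prove maximum norm stability of 1-D diffusion ResNets.
Classical maximum norm bounds without nonnegativity use regularity of the
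coefficients; see e.g.~\cite{Wi66,Li15}.

The closest work in the continuous setting is due to Mooney. He constructs
self-similar blow-up for planar parabolic systems \cite{Mo17} and, with
nonsymmetric coefficients, reaches all rates below the energy limit
\cite{Mo18}. We adopt his self-similar ansatz, and our system has the
skew coupling that he uses in \cite{Mo17}. His coefficients are built to fit a
chosen profile. We need coefficients that a scalar stencil can produce, and we
obtain the profile from a two-phase transmission problem. This also gives the
explicit dependence on $K$. The scale $K^{-1/2}$ is familiar from
$L^p$-dissipativity criteria for differential systems \cite{CM06}. Our upper
bounds use moments in the spirit of Nash~\cite{Na58} and the Fourier splitting
method of Schonbek~\cite{Sc85}.

\medskip
\noindent
\textbf{Organisation of the Paper.}
Section~2 identifies the system that is hidden in the stencil. We prove the
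lower bounds in Section~3 and the upper bounds in Section~4. Section~5 treats
other norms, other parameters, and nonlinear models. Section~6 contains our
conclusions.

%=====================================================================
\section{Rewriting the $\bm\delta$-Stencil as a Two-Channel System}

In this section, we fix our notation and show that a single image can carry
two coupled diffusion processes.

\medskip
\noindent
\textbf{Pixels and Cells.}
We use grid size $h=1$ and pixels $\bm x\in\mathbb Z^2$. The tensors live in
the cell centres $\bm y\in(\mathbb Z+\half)^2$. The cell $\bm y$ has the
corners $\bm y+\frac{\eps}{2}$ with $\eps\in\{-1,1\}^2$. For an image $u$ and
a vector field $\bm F$ on the cells, let
\begin{equation}
 \nabla_h u(\bm y)=\half\sum_{\eps}\eps\,u(\bm y+\tfrac{\eps}{2}),
 \qquad
 \Div_h\bm F(\bm x)=\half\sum_{\eps}\eps\cdot\bm F(\bm x+\tfrac{\eps}{2}).
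\end{equation}
Then $-\Div_h$ is the adjoint of $\nabla_h$. We also write
$u_\times(\bm y)=\half\sum_{\eps}\varepsilon_1\varepsilon_2\,
u(\bm y+\frac{\eps}{2})$ and
$|u|_{\bm y}^2=\sum_{\eps}u(\bm y+\frac{\eps}{2})^2$. The inequalities of
Bessel and Cauchy--Schwarz give
\begin{equation}
 |\nabla_hu|^2+u_\times^2\;\le\;|u|_{\bm y}^2\,,\qquad
 (\Div_h\bm F(\bm x))^2\;\le\;
 \sum_{\eps}\big(\eps\cdot\bm F(\bm x+\tfrac{\eps}{2})\big)^2 .
 \label{eq:bessel}
\end{equation}
Since $\sum_{\eps}(\eps\cdot\bm F)^2=4|\bm F|^2$, we have
$\|\Div_h\bm F\|_2\le2\|\bm F\|_2$.

\medskip
\noindent
\textbf{The $\bm\delta$-Stencil.}
Let $\bm D$ have the diagonal entries $a,c$ and the off-diagonal entry $b$.
In the stencil matrix $\bm A$ of \cite{SWK23}, each cell contributes the
weight $\half(a-\delta)$ to its two horizontal edges, $\half(c-\delta)$ to its
two vertical edges, and $\half(\delta\pm b)$ to its diagonals. Here
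$\delta=\alpha(a+c)+\gamma(1-2\alpha)|b|$ with $\alpha\in[0,\half]$ and
$|\gamma|\le1$. Adding up the weighted squared differences cell by cell yields
\begin{equation}
 -\langle u,\bm Au\rangle\;=\;\sum_{\bm y}\Big(
 \nabla_hu\cdot\bm D\,\nabla_hu
 +(1-2\alpha)\,(a+c-2\gamma|b|)\,u_\times^2\Big).
 \label{eq:form}
\end{equation}
Except in Corollary~\ref{co:alpha}, we take $\alpha=\half$. The explicit
scheme then becomes
\begin{equation}
 u^{k+1}\;=\;u^k+\tau\,\Div_h(\bm D^k\,\nabla_hu^k),\qquad u^0=f .
 \label{eq:scheme}
\end{equation}
We call the symmetric tensors $\bm D^k(\bm y)$ \emph{admissible} if their
eigenvalues lie in $[1/K,1]$. The time step size limit of \cite{SWK23} is
then $\half$, and we fix any $\tau\in(0,\half)$. With
$\bm F=\bm D^k\nabla_hu^k$ we have $|\bm F|^2\le\bm F\cdot\nabla_hu^k$, and
therefore
\begin{equation}
 \|u^{k+1}\|_2^2\;\le\;\|u^k\|_2^2
 -2\tau(1-2\tau)\,\langle\bm F,\nabla_hu^k\rangle .
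 \label{eq:energy}
\end{equation}
This is the Euclidean stability. Our object of study is
\begin{equation}
 S_{n,p}(K)\;=\;\sup\Big\{\frac{\|u^n\|_p}{\|f\|_p}\;\Big|\;
 0\ne f\in\ell^p,\ \ \bm D^0,\dots,\bm D^{n-1}\text{ admissible}\Big\},
\end{equation}
in particular $S_n=S_{n,\infty}$. A value $u^n(\bm x)$ depends only on a
square of $(2n+1)^2$ pixels. Hence, our lower bounds also apply to
sufficiently large finite images, whatever their boundary treatment.
The letter $C$ denotes positive constants that may change from line to line.
They may depend on $K$, $\tau$, and $p$, but not on $n$.

\medskip
\noindent
\textbf{The Hidden System.}
We abbreviate
\begin{equation}
 g=\frac{1+1/K}{2},\qquad d=\frac{1-1/K}{2},\qquad
 \theta=\frac dg=\frac{K-1}{K+1}.
\end{equation}
Colour the pixels by $\zeta(\bm x)=(-1)^{x_1+x_2}$, and give each cell the
colour $\bar\zeta(\bm y)$ of its lower left corner. Then
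$\zeta(\bm y+\frac{\eps}{2})=\varepsilon_1\varepsilon_2\,\bar\zeta(\bm y)$.
If $\bm T$ swaps the two components of a vector, this implies
\begin{equation}
 \nabla_h(\zeta w)=\bar\zeta\,\bm T\,\nabla_hw,\qquad
 \Div_h(\bar\zeta\,\bm T\bm Q)=\zeta\,\Div_h\bm Q .
 \label{eq:swap}
\end{equation}
Now consider images $u=v+\zeta w$ and tensors
\begin{equation}
 \bm D\;=\;\diag\big(g+\bar\zeta\chi d,\;g-\bar\zeta\chi d\big),
 \qquad\chi\in\{-1,1\}.
 \label{eq:tensor}
\end{equation}
They take only the values $\diag(1,1/K)$ and $\diag(1/K,1)$. With
$\nabla^\perp=(-\partial_2,\partial_1)^\top$, multiplying out gives
\begin{equation}
 \bm D\,(\nabla v+\bar\zeta\,\bm T\,\nabla w)=\bm P+\bar\zeta\,\bm T\bm Q,
 \qquad
 \begin{aligned}
 \bm P&=g\nabla v-\chi d\,\nabla^\perp w,\\
 \bm Q&=g\nabla w+\chi d\,\nabla^\perp v.
 \end{aligned}
 \label{eq:flux}
\end{equation}
In view of \eqref{eq:swap}, this suggests comparing the scheme with the system
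$\partial_tv=\Div\bm P$, $\partial_tw=\Div\bm Q$. For $Z=v+\mathrm iw$ it
reads
\begin{equation}
 \partial_tZ\;=\;\Div\big(g\nabla Z+\mathrm i\,\chi d\,\nabla^\perp Z\big).
 \label{eq:system}
\end{equation}
Where $\chi$ is constant, this is the heat equation $\partial_tZ=g\Delta Z$.
The stencil behaves in the same way. Its diagonal weights are $g/2$, and its
axial weights cancel between two cells with the same $\chi$. Thus, a step of
\eqref{eq:scheme} is a convex averaging, except along the curve where $\chi$
changes its sign.

%=====================================================================
\section{Growth Theory for the $\bm\delta$-Stencil}

We first construct a solution of \eqref{eq:system} that blows up. Afterwards
we show that the scheme follows it.

\medskip
\noindent
\textbf{A Self-Similar Solution.}
Let $m\ge1$ be an integer, $0\le\mu<1$, and $\nu=(m+\mu)/2$. We need the
following facts on the Kummer functions $M(z)=M(\nu,m+1,z)$ and
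$U(z)=U(\nu,m+1,z)$; see \cite[Chapter~13]{AS64}. Both are positive for $z>0$
and solve $zY''+(m+1-z)Y'=\nu Y$. The function $M$ is entire with $M(0)=1$.
For $z\to\infty$ one has $U\sim z^{-\nu}$ and $U^{(i)}=O(z^{-\nu-i})$.
Moreover,
\begin{equation}
 M'U-MU'=\frac{m!\;e^z}{\Gamma(\nu)\,z^{m+1}},\qquad
 \lim_{z\to0}z^mU(z)=\frac{(m-1)!}{\Gamma(\nu)} .
 \label{eq:kummer}
\end{equation}
For a parameter $s>0$ we define the continuous profile
\begin{equation}
 R(r)\;=\;\begin{cases}
 r^m\,M(sr^2)/M(s)&\text{for }r\le1,\\
 r^m\,U(sr^2)/U(s)&\text{for }r\ge1.
 \end{cases}
\end{equation}
For $t<0$, let $L=L(t)=\sqrt{-4gst}$. With the polar angle $\varphi$ of
$\bm x$, we set
\begin{equation}
 Z(\bm x,t)=L^{-\mu}\,R\Big(\frac{|\bm x|}{L}\Big)\,e^{\mathrm im\varphi},
 \qquad
 \chi(\bm x,t)=\begin{cases}-1&\text{for }|\bm x|<L,\\
 +1&\text{for }|\bm x|\ge L.\end{cases}
 \label{eq:ansatz}
\end{equation}
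The function $Z$ is continuous, and it is smooth up to the circle $|\bm x|=L$
from both sides. Off this circle it satisfies
\begin{equation}
 |\nabla^iZ|\;\le\;C\,(L+|\bm x|)^{-\mu-i}\qquad(0\le i\le4).
 \label{eq:decay}
\end{equation}

\begin{lemma}[Blow-up on a Shrinking Disc]\label{le:profile}
In each of the following cases there is an $s>0$ such that \eqref{eq:ansatz}
solves \eqref{eq:system} off the circle $|\bm x|=L$, and the normal components
of $\bm P$ and $\bm Q$ are continuous across it:
\begin{enumerate}
\item[(a)] $K\ge12$, $\;m=1$, and $\mu=\mu_0$ with an absolute constant
 $\mu_0\in(0,\half)$.
\item[(b)] $K\ge204$, $\;m=3$, and $\mu=1-16/\sqrt{5(K+1)}$. Here $\mu>\half$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $r\ne1$, Kummer's equation gives
\begin{equation}
 R''+\frac{R'}{r}-\frac{m^2R}{r^2}\;=\;2s\,(\mu R+rR').
 \label{eq:ode}
\end{equation}
Because $LL'=-2gs$, this means $\partial_tZ=g\Delta Z$ off the circle. On the
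circle, the normal component of $\bm P+\mathrm i\bm Q$ is
$L^{-\mu-1}(gR'+\chi dm)\,e^{\mathrm im\varphi}$. It is continuous if and only
if $R'(1-)-R'(1+)=2m\theta$. On the other hand, \eqref{eq:kummer} yields
\begin{equation}
 R'(1-)-R'(1+)=\frac{2m}{H(s)},\qquad
 H(s):=\frac{\Gamma(\nu)}{(m-1)!}\,s^me^{-s}M(s)\,U(s).
 \label{eq:jump}
\end{equation}
Thus, we have to solve $\theta H(s)=1$. By \eqref{eq:kummer}, $\theta H(s)$
tends to $\theta<1$ for $s\to0$. It is therefore enough to find one $s$ with
$\theta H(s)\ge1$.

\smallskip
(a) Let $m=1$ and, for the moment, $\mu=0$. We substitute
$t=\half(\cosh z-1)$ in the integral representation of $U$. With the modified
Bessel functions $\mathrm K_0$ and $\mathrm K_1$, this gives
\begin{equation}
 \sqrt\pi\,U(s)=\int_0^\infty e^{-st}\sqrt{\frac{1+t}{t}}\,\mathrm dt
 =\half\,e^{s/2}\big(\mathrm K_0(\tfrac s2)+\mathrm K_1(\tfrac s2)\big).
\end{equation}
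Choose $s=0.4$. The power series of $M$ has positive terms, so
$M(s)>1+\frac s4+\frac{s^2}{16}=1.11$. Furthermore, $\mathrm K_0(0.2)>1.75$
and $\mathrm K_1(0.2)>4.77$ \cite[Table~9.8]{AS64}, and $e^{-0.2}>0.818$.
Hence,
\begin{equation}
 H(0.4)\;>\;0.2\cdot0.818\cdot6.52\cdot1.11\;>\;1.184\;>\;\tfrac{13}{11}.
\end{equation}
By continuity, $H(0.4)>\frac{13}{11}$ also holds for some
$\mu=\mu_0\in(0,\half)$. This suffices, since $\theta\ge\frac{11}{13}$ for
$K\ge12$.

\smallskip
(b) Let $m=3$. By \eqref{eq:ode}, the positive function
$\Psi_0=e^{-sr^2/2}R$ solves $\Psi_0''+\Psi_0'/r=W\Psi_0$ for $r\neq1$, where
$W=9/r^2+s^2r^2-2s(1-\mu)$. Its logarithmic derivative $\psi=\Psi_0'/\Psi_0$
therefore satisfies $(r\psi)'=r(W-\psi^2)$. For any differentiable $\Psi$ we
obtain Picone's identity
\begin{equation}
 r\,(\Psi'^2+W\Psi^2)\;=\;r\,(\Psi'-\psi\Psi)^2+(r\psi\Psi^2)' .
\end{equation}
We take $\Psi=\min\{r^3,r^{-3}\}$ and integrate over $(0,1)$ and $(1,\infty)$.
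Since $r\psi=O(1+r^2)$, there are no boundary terms at $0$ and $\infty$. The
terms at $r=1$ add up to $\psi(1-)-\psi(1+)=6/H(s)$ by \eqref{eq:jump}. Thus,
\begin{equation}
 \frac{6}{H(s)}\;\le\;\int_0^\infty r\,(\Psi'^2+W\Psi^2)\,\mathrm dr
 \;=\;6+\frac35\,s^2-\frac34\,s\,(1-\mu).
\end{equation}
For $s=\frac58(1-\mu)$ this becomes
$1/H(s)\le1-\frac{5}{128}(1-\mu)^2=1-\frac{2}{K+1}=\theta$.
\qed
\end{proof}

\medskip
\noindent
\textbf{Transfer to the Grid.}
The Euclidean stability now helps us to prove instability in the maximum norm:
It keeps the scheme close to $Z$ while the disc shrinks.

\begin{theorem}[Unbounded Overshoots]\label{th:lower}
Let $0<\tau<\half$ and $n\ge1$. The following statements hold with tensors
that take only the values $\diag(1,1/K)$ and $\diag(1/K,1)$.
\begin{enumerate}
\item[(a)] For $K\ge12$ we have $S_n(K)\ge n^\sigma/C$ with an absolute
constant $\sigma>0$.
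\item[(b)] For $K\ge204$ and $\mu=1-16/\sqrt{5(K+1)}$, there are tensors, an
image $f$, and a pixel $\bm x_0$ with $|\bm x_0|\le C$ such that
\begin{equation}
 |f(\bm x)|\le C\,(\sqrt n+|\bm x|)^{-\mu}\ \text{ for all }\bm x,
 \qquad u^n(\bm x_0)\ge1/C .
 \label{eq:focus}
\end{equation}
In particular, $S_n(K)\ge n^{\mu/2}/C$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $Z=v+\mathrm iw$ and $\chi$ from the corresponding case of
Lemma~\ref{le:profile}. We stop $j_0$ steps before the blow-up, where $j_0$
will be chosen at the end. Until then, no constant depends on it. For
$0\le k\le n$, let $j=j_0+n-k$ and $t_k=-\tau j$. The disc has the radius
$L=\sqrt{4gs\tau j}$ at time $t_k$. We assume that $j_0$ is so large that
$L\ge1$ and that $L$ changes by at most $1$ per step. Define $\bm D^k(\bm y)$
by \eqref{eq:tensor} with $\chi=\chi(\bm y,t_k)$, and set
\begin{equation}
 \bar u^k(\bm x)\;=\;v(\bm x,t_k)+\zeta(\bm x)\,w(\bm x,t_k),
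 \qquad f=\bar u^0 .
\end{equation}
The bound on $f$ in \eqref{eq:focus} follows from \eqref{eq:decay} in both
cases.

\smallskip
\emph{Consistency.}
We use flux averages as in discrete duality finite volume methods \cite{DO05}.
Define $\bar{\bm P}(\bm y)$ by requiring that $\eps\cdot\bar{\bm P}(\bm y)$ is
the mean of $\eps\cdot\bm P(\cdot,t_k)$ over the diagonal of the cell $\bm y$
that is perpendicular to $\eps$. Define $\bar{\bm Q}$ likewise. Four such
diagonals bound the diamond with the vertices $\bm x\pm(1,0)$ and
$\bm x\pm(0,1)$, which has area $2$. Since the normal fluxes are continuous
across the circle, the divergence theorem applies. It shows that
$\Div_h\bar{\bm P}(\bm x)$ and $\Div_h\bar{\bm Q}(\bm x)$ are the means of
$\partial_tv$ and $\partial_tw$ over this diamond. By \eqref{eq:swap},
\begin{equation}
 \bar u^{k+1}\;=\;\bar u^k
 +\tau\,\Div_h\big(\bm D^k\nabla_h\bar u^k+\bm\rho^k\big)+\tau r^k
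\end{equation}
holds with the residuals
\begin{align}
 \bm\rho^k&\;=\;\bar{\bm P}+\bar\zeta\,\bm T\bar{\bm Q}
   -\bm D^k\big(\nabla_hv+\bar\zeta\,\bm T\,\nabla_hw\big),\\
 r^k&\;=\;(\bar u^{k+1}-\bar u^k)/\tau
   -\Div_h\bar{\bm P}-\zeta\,\Div_h\bar{\bm Q}.
\end{align}
Consider a cell centre or a pixel at a distance larger than $3$ from the
circle. Its cell or diamond does not meet the circle during the time step.
Hence, \eqref{eq:flux}, \eqref{eq:decay}, $\partial_tZ=g\Delta Z$, and the
mean value theorem give
\begin{equation}
 |\bm\rho^k(\bm y)|\le C(L+|\bm y|)^{-\mu-2},\qquad
 |r^k(\bm x)|\le C(L+|\bm x|)^{-\mu-3}.
\end{equation}
At most $CL$ cells and pixels remain. There we use the continuity of $Z$ and
bound each term separately by the size of $\nabla Z$ or $\partial_tZ$. This
gives $|\bm\rho^k|\le CL^{-\mu-1}$ and $|r^k|\le CL^{-\mu-2}$. Altogether,
\begin{equation}
 \|\bm\rho^k\|_2^2\;\le\;C\,j^{-\mu-1/2},\qquad
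 \|r^k\|_2\;\le\;C\,j^{-\mu/2-3/4}.
 \label{eq:residual}
\end{equation}

\smallskip
\emph{Error propagation.}
The error $e^k=\bar u^k-u^k$ starts with $e^0=0$ and stays in $\ell^2$. As in
\eqref{eq:energy}, and with Young's inequality, we get
\begin{align}
 &\|e+\tau\Div_h(\bm D\nabla_he+\bm\rho)\|_2^2\nonumber\\
 &\qquad\le\;\|e\|_2^2-\tfrac{2\tau(1-2\tau)}{K}\,\|\nabla_he\|_2^2
 +3\,\|\bm\rho\|_2\|\nabla_he\|_2+\|\bm\rho\|_2^2\nonumber\\
 &\qquad\le\;\|e\|_2^2+C\,\|\bm\rho\|_2^2\,.
\end{align}
Therefore,
$\|e^{k+1}\|_2\le(\|e^k\|_2^2+C\|\bm\rho^k\|_2^2)^{1/2}+\tau\|r^k\|_2$.
Induction and \eqref{eq:residual} lead to
\begin{equation}
 \|e^n\|_2\;\le\;\Big(C\sum_{k<n}\|\bm\rho^k\|_2^2\Big)^{1/2}
 +\tau\sum_{k<n}\|r^k\|_2
 \;\le\;\begin{cases}
 C\,n^{(1-2\mu)/4}&\text{for }\mu<\half,\\[1mm]
 C\,j_0^{(1-2\mu)/4}&\text{for }\mu>\half.
 \end{cases}
 \label{eq:error}
\end{equation}

\smallskip
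\emph{Choice of $j_0$.}
The profile $R\,e^{\mathrm im\varphi}$ is real and positive at $(\half,0)$. On
a small fixed disc around this point, its real part exceeds the modulus of its
imaginary part by a positive constant. For large $j_0$, there are thus at
least $j_0/C$ pixels with $|\bm x|\le L(t_n)$ and
$\bar u^n(\bm x)\ge j_0^{-\mu/2}/C$. One of them satisfies
\begin{equation}
 u^n(\bm x_0)\;\ge\;j_0^{-\mu/2}
 \Big(C^{-1}-C\,j_0^{-(1-\mu)/2}\,\|e^n\|_2\Big).
 \label{eq:final}
\end{equation}
In case (b), \eqref{eq:error} bounds the subtracted term by $Cj_0^{-1/4}$. A
large $j_0$ that does not depend on $n$ proves \eqref{eq:focus}. In case (a),
we choose $j_0=\lceil C_0\,n^{(1-2\mu)/(2-2\mu)}\rceil$. For a large constant
$C_0$, the subtracted term is again at most half of the first one. Then
$\|u^n\|_\infty/\|f\|_\infty\ge(n/j_0)^{\mu/2}/C$, which proves the claim with
$\sigma=\mu_0/(4-4\mu_0)$.
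\qed
\end{proof}

%=====================================================================
\section{Upper Bounds for the $\bm\delta$-Stencil}

Next we show that growth requires $K$ to exceed a threshold, and that the
order $K^{-1/2}$ in Theorem~\ref{th:lower}(b) cannot be improved. The first
fact does not come from a maximum principle: For each $K>1$, the constant
tensor $\diag(1,1/K)$ produces the negative stencil weight $-d$.

\begin{theorem}[Limits on Overshoots]\label{th:upper}
Let $0<\tau<\half$.
\begin{enumerate}
\item[(a)] For all $K\ge1$ and $n\ge1$ we have
 $S_n(K)\le C\,n^{\half-\frac{1-2\tau}{10\sqrt K}}$.
\item[(b)] There is a $K_*=K_*(\tau)>1$ such that $\sup_nS_n(K)<\infty$ for
 $K\le K_*$.
\end{enumerate}
\end{theorem}

\begin{proof}
Each step of \eqref{eq:scheme} is a symmetric matrix, and transposing a
product only reverses the order of the tensors. By translation invariance,
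$S_n(K)$ is therefore the supremum of $\|u^n\|_1$ over all admissible tensors,
where $f$ is the unit impulse at the origin. In this case, $u^k$ is supported
in $[-k,k]^2$ and has sum $1$. With the weight $\omega(\bm x)=1+|\bm x|^2$ we
define the positive moments
\begin{equation}
 E_k=\sum_{\bm x}(u^k)^2,\qquad V_k=\sum_{\bm x}\omega\,(u^k)^2,\qquad
 N_k=\sum_{\bm x}\omega^2(u^k)^2 .
\end{equation}
Within one step we write $u=u^k$ and $\bm F=\bm D^k\nabla_hu$. The local
dissipation is $\phi=\bm F\cdot\nabla_hu$, and $\Phi=\sum_{\bm y}\phi$. Note
that $|\bm F|^2\le\phi\le|\nabla_hu|^2\le K\phi$. For any weight $\Omega\ge0$,
\eqref{eq:bessel} shows that the increment of $\sum\Omega u^2$ in this step is
at most
\begin{equation}
 \sum_{\bm y}\Big(-2\tau\,\bm F\cdot\nabla_h(\Omega u)
 +\tau^2\sum_{\eps}\Omega(\bm y+\tfrac{\eps}{2})\,(\eps\cdot\bm F)^2\Big).
 \label{eq:weighted}
\end{equation}

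\smallskip
(a) We have $\omega(\bm y+\frac{\eps}{2})=\bar\omega+\eps\cdot\bm y$ with
$\bar\omega=\frac32+|\bm y|^2$. For $\Omega=\omega$, the inner sum in
\eqref{eq:weighted} thus equals $4\bar\omega|\bm F|^2$. Moreover,
$|\nabla_h(\omega u)-\bar\omega\nabla_hu|\le\sqrt2\,|\bm y|\,|u|_{\bm y}$ by
\eqref{eq:bessel}. Hence,
\begin{equation}
 V_{k+1}-V_k\;\le\;\sum_{\bm y}\Big(-2\tau(1-2\tau)\,|\bm y|^2\phi
 +2\sqrt2\,\tau\,|\bm y|\,|u|_{\bm y}\sqrt\phi\,\Big).
\end{equation}
We use this in two ways: We maximise each summand over $|\bm y|\sqrt\phi$, or
we drop the negative term and apply the Cauchy--Schwarz inequality. Since
$\sum|u|_{\bm y}^2=4E_k$ and $\sum|\bm y|^2|u|_{\bm y}^2\le4V_k$, we obtain
\begin{equation}
 V_{k+1}-V_k\le BE_k\quad\text{with }B=\tfrac{4\tau}{1-2\tau},
 \qquad
 V_{k+1}-V_k\le4\tau\sqrt{2V_k\Phi}\,.
 \label{eq:two}
\end{equation}
We also need an uncertainty inequality. The quantity $2|\nabla_hu|^2$ is the
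sum of the squared differences along the two cell diagonals. This implies
$|\nabla_h(u^2)|\le\sqrt2\,|u|_{\bm y}|\nabla_hu|$. Together with
$\Div_h\bm y=2$ we get
\begin{equation}
 E_k\;=\;-\half\sum_{\bm y}\bm y\cdot\nabla_h(u^2)
 \;\le\;\sqrt{2V_k}\;\|\nabla_hu\|_2\;\le\;\sqrt{2KV_k\Phi}\,.
 \label{eq:heisenberg}
\end{equation}
Let $\kappa=(1-2\tau)/(4\sqrt K)$. Combining the second bound in
\eqref{eq:two} with \eqref{eq:heisenberg} and \eqref{eq:energy} gives
\begin{equation}
 \log\frac{V_{k+1}}{V_k}\;\le\;\frac{8\tau\,\Phi}{\sqrt{2V_k\Phi}}
 \;\le\;\frac{8\tau\sqrt K\,\Phi}{E_k}
 \;\le\;\frac{E_k-E_{k+1}}{\kappa\,E_k}
 \;\le\;\frac1\kappa\,\log\frac{E_k}{E_{k+1}} .
\end{equation}
Thus, $V_k^\kappa E_k$ does not increase, and $E_k\le\min\{1,V_k^{-\kappa}\}$.
Now put $\Lambda=n^{1/(1+\kappa)}$ and consider the last $k\le n$ with
$V_k\le\Lambda$. By \eqref{eq:two}, the next increment is at most $B$, and all
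later ones up to step $n$ are at most $B\Lambda^{-\kappa}$. Therefore,
$V_n\le\Lambda+B+nB\Lambda^{-\kappa}\le(1+2B)\Lambda$, and
\begin{equation}
 \|u^n\|_1^2\;\le\;V_n\sum_{\bm x\in[-n,n]^2}\frac{1}{\omega(\bm x)}
 \;\le\;C\,n^{1/(1+\kappa)}\log(n+1).
 \label{eq:l1}
\end{equation}
Since $0<\kappa<\frac14$, we have $\frac{1}{1+\kappa}<1-\frac45\kappa$. This
absorbs the logarithm and proves~(a).

\smallskip
(b) Let $K\le2$. In this part, all constants depend only on $\tau$. On the
corners of a cell we have $|\omega^2-\bar\omega^2|\le C\bar\omega^{3/2}$. We
use \eqref{eq:weighted} with $\Omega=\omega^2$, the bound
$\sqrt\phi\le|u|_{\bm y}$, and Young's inequality:
\begin{align}
 N_{k+1}-N_k&\;\le\;\sum_{\bm y}\big(-2\tau(1-2\tau)\,\bar\omega^2\phi
   +C\bar\omega^{3/2}\,|u|_{\bm y}\sqrt\phi\,\big)\nonumber\\
 &\;\le\;-C^{-1}\|\bar\omega\nabla_hu^k\|_2^2+CV_k\,.
 \label{eq:fourth}
\end{align}
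Fix $n$ and define $X\ge1$ by $X^2=\max_{k\le n}(k+1)E_k$. Since
$V_k\le\sqrt{E_kN_k}$, \eqref{eq:fourth} implies
$\sqrt{N_{k+1}}\le\sqrt{N_k}+C\sqrt{E_k}$. Hence, $N_k\le CX^2(k+1)$ and
$V_k\le CX^2$ for $k\le n$. Let $1\le l\le n$. Summing \eqref{eq:energy} and
\eqref{eq:fourth} over the block $\lfloor l/2\rfloor\le k<l$ yields
\begin{equation}
 \sum_k\|\nabla_hu^k\|_2^2\le\frac{CX^2}{l},\qquad
 \sum_k\|\bar\omega\nabla_hu^k\|_2^2\le CX^2\,l .
 \label{eq:block}
\end{equation}
Every nonzero, finitely supported field $\bm G$ on the cells satisfies the
Carlson-type inequality
\begin{equation}
 \|\bm G\|_1^2\;\le\;C\,\|\bm G\|_2\,\|\bar\omega\bm G\|_2\,.
 \label{eq:carlson}
\end{equation}
To see this, split the sum at
$|\bm y|^2=\|\bar\omega\bm G\|_2/\|\bm G\|_2$ and apply the Cauchy--Schwarz
inequality to both parts. By \eqref{eq:block}, \eqref{eq:carlson}, and
H\"older's inequality, the sum of $\|\nabla_hu^k\|_1$ over the block is at
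most $CX\sqrt l$. Adding up dyadic blocks gives
\begin{equation}
 \sum_{k<l}\|\nabla_hu^k\|_1\;\le\;CX\sqrt l\,.
 \label{eq:gradl1}
\end{equation}

Now we pass to the Fourier domain. The symbol of $\nabla_h$ has the squared
length $q(\bm\xi)=2-2\cos\xi_1\cos\xi_2$. Its only zeros on the torus are
$(0,0)$ and $(\pi,\pi)$, and both are nondegenerate. Thus, the set
$\{q\le\lambda\}$ has measure at most $C\lambda$. We split
$\bm D^k=g\bm I+(\bm D^k-g\bm I)$, where the second part has norm at most $d$.
Since $|1-\tau gq|\le1$, Duhamel's formula and \eqref{eq:gradl1} show that
\begin{equation}
 |\widehat{u^l}(\bm\xi)|\;\le\;1+C\,dX\sqrt{l\,q(\bm\xi)}
 \qquad(0\le l\le n).
\end{equation}
For $\lambda=2/(\tau(1-2\tau)(l+2))$, Parseval's identity therefore gives
\begin{equation}
 \|\nabla_hu^l\|_2^2\;\ge\;\lambda E_l-C\lambda^2\,(1+dX)^2 .
\end{equation}
We insert this into \eqref{eq:energy} and use $K\le2$:
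\begin{equation}
 E_{l+1}\;\le\;\frac{l}{l+2}\,E_l+\frac{C\,(1+dX)^2}{(l+2)^2}.
\end{equation}
After multiplication by $(l+1)(l+2)$, these inequalities telescope. They yield
$(l+1)E_l\le C(1+dX)^2$ for $l\le n$, so $X\le C_1(1+dX)$ with
$C_1=C_1(\tau)$. If $K$ is so close to $1$ that $C_1d\le\half$, then
$X\le2C_1$. Finally, the analogue of \eqref{eq:carlson} on the pixels gives
$\|u^n\|_1^2\le C\sqrt{E_nN_n}\le CX^2$.
\qed
\end{proof}

\smallskip
\noindent
Theorems \ref{th:lower}(b) and \ref{th:upper}(a) together establish
\eqref{eq:main}. Two cases illustrate its meaning:
\begin{enumerate}
\item
For the \textbf{strong anisotropy} $K=1000$, the amplification is at least of
order $n^{0.386}$. With grid size $h$ and time step size $\tau h^2$, it is
thus at least of order $h^{-0.77}$ within a fixed diffusion time. Refining the
grid makes the worst case worse.

\item
If we admit all \textbf{positive semidefinite tensors} with eigenvalues in
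$[0,1]$, then $\log S_n/\log n$ converges to $\half$. The lower bound follows
by letting $K\to\infty$. For the upper bound, the first estimate in
\eqref{eq:two} does not involve $K$. It gives $V_n\le1+Bn$, which we use in
the first inequality of \eqref{eq:l1}.
\end{enumerate}

%=====================================================================
\section{Extending the Growth to Other Norms and Models}

Throughout this section, let $K\ge204$ and $\mu=1-16/\sqrt{5(K+1)}$. All three
results follow from the focusing property \eqref{eq:focus}.

\medskip
\noindent
\textbf{Other Norms.}
One might hope to retain stability in some norm between $\ell^2$ and
$\ell^\infty$. For arbitrary anisotropies, this is impossible.

\begin{corollary}[Only the Euclidean Norm Is Always Stable]
Let $1\le p\le\infty$ and $p\neq2$. If $K$ is so large that the following
exponent is positive, then
\begin{equation}
 S_{n,p}(K)\;\ge\;C^{-1}\,
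 n^{\left|\half-\frac1p\right|-\frac{8}{\sqrt{5(K+1)}}} .
\end{equation}
\end{corollary}

\begin{proof}
For $p>2$, the exponent equals $\frac\mu2-\frac1p$. Its positivity means
$p\mu>2$. Hence, \eqref{eq:focus} gives $\|f\|_p\le Cn^{1/p-\mu/2}$, while
$\|u^n\|_p\ge1/C$. The case $p<2$ follows by transposition.
\qed
\end{proof}

\medskip
\noindent
\textbf{Other Stencil Parameters.}
For $\alpha<\half$, the second term in \eqref{eq:form} damps the checkerboard
channel $w$. When $\alpha$ is close to $\half$, this damping comes too late to
prevent large overshoots. Our fixed $\tau$ then still obeys the time step size
limit of \cite{SWK23}, since this limit tends to $\half$ for $\alpha\to\half$.

\begin{corollary}[Overshoots for $\alpha<\half$]\label{co:alpha}
Let $\eta=1-2\alpha>0$ be sufficiently small, and let $|\gamma|\le1$. Then
there are $n$, $f$, and admissible tensors for which the explicit
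$\delta$-stencil scheme satisfies
\begin{equation}
 \|u^n\|_\infty\;\ge\;C^{-1}\,\eta^{-\mu/(4-2\mu)}\,\|f\|_\infty\;>\;0 .
\end{equation}
Here $C$ is independent of $\alpha$ and $\gamma$, and $\mu/(4-2\mu)\to\half$
for $K\to\infty$.
\end{corollary}

\begin{proof}
Take the data of Theorem~\ref{th:lower}(b), and set $f$ to zero outside
$\bm x_0+[-n,n]^2$. This preserves \eqref{eq:focus} and gives
$\|f\|_2\le Cn^{1-\mu}$. Our tensors have $b=0$. By \eqref{eq:form} and
\eqref{eq:bessel}, the step matrices for $\alpha$ and for $\half$ differ by at
most $4\eta$ in the spectral norm. The latter have norm at most $1$. For
$\eta n\le1$, the two results in $\bm x_0$ therefore differ by at most
\begin{equation}
 \big((1+4\eta)^n-1\big)\,\|f\|_2\;\le\;C\,\eta\,n^{2-\mu}.
\end{equation}
Choose $n=\lfloor(C_2\eta)^{-1/(2-\mu)}\rfloor$ with a large constant $C_2$.
Then at least half of the value in $\bm x_0$ survives, while
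$\|f\|_\infty\le Cn^{-\mu/2}$.
\qed
\end{proof}

\medskip
\noindent
\textbf{Nonlinear Models.}
So far we have prescribed the tensors. In nonlinear filters and their ResNet
translations, all steps compute $\bm D$ from the current image by the same
rule. This structure alone does not prevent growth. Let $G$ be a convolution
mask on $\{-l,\dots,l\}^2$ with nonzero corner entries, e.g.~a truncated
Gaussian. For a function $\vartheta:[0,\infty)\to\mathbb R$ and a vector
$\bm z\ne\bm0$, let $\bm D_\vartheta(\bm z)$ have the eigenvalues $1$ and
$1/K$, where the first eigenvector is $\bm z$ rotated by the angle
$\vartheta(|\bm z|)$. We set $\bm D_\vartheta(\bm0)=g\bm I$. This rule is
rotation invariant.

\begin{corollary}[Growth for One Fixed Nonlinear Model]
There is a smooth function $\vartheta$ with the following property. For every
$n$ there is a bounded image $f\ne0$ such that the scheme \eqref{eq:scheme}
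with $\bm D^k=\bm D_\vartheta(\nabla_h(G*u^k))$ satisfies
$\|u^n\|_\infty\ge C^{-1}n^{\mu/2}\,\|f\|_\infty$.
\end{corollary}

\begin{proof}
Fix $n$, and run \eqref{eq:scheme} with the prescribed tensors of
Theorem~\ref{th:lower}(b). Consider the finitely many vectors
$\bm z_{\bm y,k}=\nabla_h(G*u^k)(\bm y)$ with $k<n$ and
$\|\bm y-\bm x_0\|_\infty\le(l+1)n$. Each of them is a linear function of the
values of $f$ in the square with the corners $\bm y+(k+l+\half)\,\eps$. It
does depend on all four corners: Each one is reached by a single path, along
which all weights are nonzero. Since the square determines $\bm y$ and $k$,
the quadratic forms $f\mapsto|\bm z_{\bm y,k}|^2$ are nonzero and pairwise
different.

After an arbitrarily small perturbation of $f$, the numbers
$|\bm z_{\bm y,k}|$ are thus positive and pairwise different. Multiplying $f$
by a large factor makes them exceed $n$ and all numbers that were used for
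smaller $n$. At each of them we prescribe $\vartheta$ such that
$\bm D_\vartheta(\bm z_{\bm y,k})=\bm D^k(\bm y)$. For all $n$ together, this
fixes $\vartheta$ on a set without finite accumulation points, so a smooth
interpolant exists. One nonlinear step has the range $l+1$. By induction over
$k$, the nonlinear and the prescribed evolution agree for
$\|\bm x-\bm x_0\|_\infty\le(l+1)(n-k)$. In particular, they give the same
value $u^n(\bm x_0)$.
\qed
\end{proof}

%=====================================================================
\section{Conclusions}

We have studied how far the overshoots of a Euclidean stable diffusion stencil
can accumulate. For the $\delta$-stencil with $\alpha=\half$, they stay bounded
when $K$ is close to $1$ and are unbounded for $K\ge12$. The growth exponent
approaches $\half$ at the exact order $K^{-1/2}$. The reason is that the
undamped checkerboard mode acts as a second channel. The scheme can then
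imitate the blow-up of a parabolic system, although the scalar equation that
it discretises obeys a maximum principle.

Our results concern the worst case. The tensors in our examples vary from cell
to cell, and the nonlinear rule of Section~5 is made for its purpose. We do
not claim that established filters such as edge-enhancing diffusion show this
growth, nor that it continues indefinitely for a fixed $\alpha<\half$. The
results do show that a maximum norm guarantee for arbitrary anisotropies and
arbitrarily many steps cannot rest on eigenvalue bounds and time step size
limits alone. It must use further properties of the tensor field, or its
constant must deteriorate as $\alpha$ approaches $\half$.

Two quantities remain to be determined: the threshold in $(1,12]$ at which the
growth sets in, and the best constant in front of $K^{-1/2}$ in
\eqref{eq:main}.

\end{document}
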